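\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ols}{\hat\theta_N}

\begin{document}
\title{Stochastic Set-Membership Estimation:\\ A Short Proof of Convergence and Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the guarantees of Br\"andle, Chatzikiriakos, Iannelli and Allg\"ower for set-membership estimation under i.i.d.\ noise with unbounded support. As in their work, the system is linear in its parameters, the excitation is bounded above and below, and the least squares estimate is assumed to converge. Limits are taken along the sample sizes at which the relevant excitation and noise bounds hold, provided there are infinitely many. A single inequality, obtained from the normal equations, shows that the uncertainty set shrinks to the true parameters for isotropic noise and becomes empty if the covariance is underestimated. For isotropic noise and the usual least squares rate, the same inequality bounds the squared radius after $N$ samples by $\bigO(N^{-1/2})$ with high probability. The proof needs no parameterization of the set and no random matrix theory. Finite second moments suffice for convergence, and finite fourth moments for the rate. For isotropic sub-Gaussian noise, we also show that this rate is attained.
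\end{abstract}

\section{Introduction}
Robust control from data requires a set of models that contains the plant, and the achievable performance depends on the size of this set. Set-membership estimation (SME) supplies such a set by keeping every parameter that explains the data with an admissible noise sequence. Early works treated bounds on the noise energy~\cite{fogel} and stochastic disturbances~\cite{kosut}. For bounded random noise, convergence of the set is studied in~\cite{bai}, and non-asymptotic rates are given in~\cite{li}. Under a matrix bound on the noise energy, the set is described by a quadratic matrix inequality (QMI)~\cite{waarde}. It is a matrix ellipsoid centered at the ordinary least squares (OLS) estimate~\cite{bisoffi}, and its radius is known in closed form~\cite{shakouri}. These descriptions concern a fixed data set.

Br\"andle, Chatzikiriakos, Iannelli and Allg\"ower~\cite{source} determined how such a set evolves when the data are driven by sub-Gaussian noise. They prove a convergence theorem and a bound on the rate~\cite[Theorems~2 and~3]{source}. Following~\cite{param}, they first parameterize the set through an orthonormal basis of the kernel of the regressor matrix. They then express the kernel component through the noise and the OLS error, and pass to the limit. The rate takes a second argument, which combines singular value bounds for random matrices~\cite{vershynin} with estimates of mixed products of the noise and the OLS error. We know of no other proof of these results.

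\paragraph*{Contribution}
We derive both theorems of~\cite{source} from one deterministic inequality, Lemma~\ref{lem:key}. We keep their assumptions on the excitation and on the OLS estimate, and we weaken sub-Gaussianity to moment conditions. Like~\cite{source}, we center the set at the OLS estimate. We then write the orthogonal decomposition of the residuals twice, at a candidate parameter and at the true one, and subtract. The OLS residual cancels, so it never has to be parameterized or estimated, and no mixed products arise. The only probabilistic tools left are the law of large numbers and Markov's inequality.

The decomposition is classical in multivariate regression~\cite[Ch.~8]{anderson}. An equivalent calculation with a projection matrix appears in~\cite[proof of Lemma~1]{bisoffi}, where it shows that the ellipsoid is nonempty. Bounds on the squared diameter of the form ``squared estimation error plus $N^{-1/2}$'' are also familiar from residual-based confidence sets~\cite{nickl}. Our contribution is the reduction of the two theorems to this identity.

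Two additions are independent of the main proofs. Section~\ref{sec:eval} shows that, for isotropic sub-Gaussian noise and the tuning of~\cite{source}, the rate is attained. The Appendix discusses the subsequences along which~\cite{source} takes limits. These can be finite with positive probability, so we state the convergence theorem on the event that they are infinite.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z^\dagger$ for the Moore--Penrose inverse. The semidefinite order is $\preceq$, and $I$ is an identity matrix of suitable size. Recall that $AA^\top\preceq cI$ if and only if $\|A\|^2\le c$.

\section{Problem Setting}
The data are generated by
\begin{equation}
  x_{t+1}=\theta_* z_t+w_t,\qquad z_t=\phi(x_t,u_t),
\end{equation}
with state $x_t\in\R^{n_x}$, input $u_t$ and regressor $z_t\in\R^{n_z}$. The map $\phi$ is known and may be nonlinear, whereas $\theta_*\in\R^{n_x\times n_z}$ is unknown.

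\begin{assumption}\label{ass:noise}
The noise has the following properties.
\begin{enumerate}[label=\roman*)]
  \item The $w_t$ are i.i.d.\ with zero mean and finite covariance $\Sigma_w$.
  \item $\Sigma_w=I$ and $m_4\coloneqq\E\|w_0\|^4<\infty$.
\end{enumerate}
\end{assumption}

In~\cite{source} the noise is sub-Gaussian, so all its moments are finite. With $X_N=[x_1\ \cdots\ x_N]$, $Z_N=[z_0\ \cdots\ z_{N-1}]$ and $W_N=[w_0\ \cdots\ w_{N-1}]$, the dynamics read $X_N=\theta_*Z_N+W_N$. The sample covariance of the residuals of a candidate $\theta$ is
\begin{equation}
  S_N(\theta)\coloneqq\tfrac1N(X_N-\theta Z_N)(X_N-\theta Z_N)^\top .
\end{equation}
In particular, $S_N(\theta_*)=\frac1NW_NW_N^\top$.

\section{Set-Membership Estimation}
We first recall the uncertainty set of~\cite{source}. We then prove the key inequality and read off convergence and the rate.

\subsection{The uncertainty set}
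For a fixed $\kappa\ge0$, let $\epsilon_N\coloneqq1+\kappa/\sqrt N$ and
\begin{equation}\label{eq:set}
  \Theta_N^\kappa\coloneqq\left\{\theta\in\R^{n_x\times n_z}\mid S_N(\theta)\preceq\epsilon_N^2I\right\}.
\end{equation}
This is the set of~\cite[Proposition~1]{source} with its QMI multiplied out. It contains $\theta_*$ exactly when the noise satisfies
\begin{equation}\label{eq:noise}
  \tfrac1NW_NW_N^\top\preceq\epsilon_N^2I .
\end{equation}
The value of $\kappa$ in~\cite{source} comes from the following result.

\begin{theorem}[{\cite[Theorem~5.39]{vershynin}}]\label{thm:rmt}
Let the $w_t$ be i.i.d., zero-mean and sub-Gaussian with $\Sigma_w=I$. There are $c_1,c_2>0$, depending only on their distribution, with the following property. For each $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all unit vectors $v$ satisfy
\begin{equation*}
  \big|\,\|W_N^\top v\|-\sqrt N\,\big|\le\bar\kappa(\delta)\coloneqq c_1\sqrt{n_x}+\sqrt{\tfrac1{c_2}\log\tfrac2\delta}.
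\end{equation*}
\end{theorem}

For such noise, any $\kappa\ge\bar\kappa(\delta)$ gives $\Prob[\theta_*\in\Theta_N^\kappa]\ge1-\delta$, and this is the choice made in~\cite{source}. Theorems~\ref{thm:conv} and~\ref{thm:rate} below hold for every $\kappa\ge0$, and their proofs do not use Theorem~\ref{thm:rmt}.

\subsection{Asymptotic convergence}
Let $\ols\coloneqq X_NZ_N^\dagger$ be the OLS estimate, and let $G_N\coloneqq\frac1NZ_NZ_N^\top$. We use the persistency of excitation condition of~\cite{source}, and allow it to start at some sample size $N_0$.

\begin{assumption}\label{ass:pe}
For a given $\delta\in(0,1)$, there are $c_3,c_4>0$ such that, for each $N\ge N_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pe}
  c_3I\preceq G_N\preceq c_4I .
\end{equation}
\end{assumption}

Three errors enter the analysis: the slack in the noise bound, the error of the sample covariance, and the squared OLS error. We collect them in
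\begin{equation}\label{eq:r}
  r_N\coloneqq(\epsilon_N^2-1)+\|S_N(\theta_*)-\Sigma_w\|+c_4\|\ols-\theta_*\|^2 .
\end{equation}

\begin{lemma}\label{lem:key}
If \eqref{eq:pe} holds, then every $\theta\in\Theta_N^\kappa$ satisfies
\begin{equation}\label{eq:key}
  \Sigma_w+c_3(\theta-\ols)(\theta-\ols)^\top\preceq(1+r_N)I .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q_N(\theta)\coloneqq(\theta-\ols)G_N(\theta-\ols)^\top$, and write
\begin{equation*}
  X_N-\theta Z_N=(X_N-\ols Z_N)+(\ols-\theta)Z_N .
\end{equation*}
The normal equations $(X_N-\ols Z_N)Z_N^\top=0$ give $S_N(\theta)=S_N(\ols)+Q_N(\theta)$ for every $\theta$. Subtracting the same identity at $\theta_*$ yields
\begin{equation}\label{eq:swap}
  S_N(\theta_*)+Q_N(\theta)=S_N(\theta)+Q_N(\theta_*).
\end{equation}
By \eqref{eq:pe}, the left side is at least
\begin{equation*}
  \Sigma_w-\|S_N(\theta_*)-\Sigma_w\|I+c_3(\theta-\ols)(\theta-\ols)^\top .
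\end{equation*}
For $\theta\in\Theta_N^\kappa$, by \eqref{eq:set} and \eqref{eq:pe}, the right side is at most $(\epsilon_N^2+c_4\|\ols-\theta_*\|^2)I$.
\end{proof}

As in~\cite{source}, let $N_2(1)<N_2(2)<\cdots$ list the sample sizes satisfying \eqref{eq:pe}, and let $N_1(1)<N_1(2)<\cdots$ list those satisfying both \eqref{eq:noise} and \eqref{eq:pe}. A limit along one of these random sequences is defined only if the sequence is infinite; see the Appendix.

\begin{theorem}[{cf.~\cite[Theorem~2]{source}}]\label{thm:conv}
Let Assumptions~\ref{ass:noise}\,i) and~\ref{ass:pe} hold, let $\kappa\ge0$, and suppose that $\ols\to\theta_*$ almost surely. Each of the following holds almost surely on the event that the sequence it refers to is infinite.
\begin{enumerate}[label=\alph*)]
  \item If $\Sigma_w=I$, then $\Theta^\kappa_{N_1(n)}\to\{\theta_*\}$ in the Hausdorff distance.
  \item If $\Sigma_w\preceq I$, then $\theta_*\in\Theta^\kappa_{N_1(n)}$ for every $n$.
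  \item If $\Sigma_w\npreceq I$, then $\Theta^\kappa_{N_2(n)}=\emptyset$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The strong law of large numbers gives $S_N(\theta_*)\to\Sigma_w$ almost surely. Hence $r_N\to0$ almost surely. Lemma~\ref{lem:key} applies along both sequences.

Claim b) restates \eqref{eq:noise}, which holds along $N_1$ by definition.

For a), let $N=N_1(n)$. The set $\Theta_N^\kappa$ is nonempty by b). With $\Sigma_w=I$, inequality \eqref{eq:key} reads $c_3\|\theta-\ols\|^2\le r_N$, so
\begin{equation*}
  \sup_{\theta\in\Theta_N^\kappa}\|\theta-\theta_*\|\le\sqrt{r_N/c_3}+\|\ols-\theta_*\|\longrightarrow0 .
\end{equation*}

For c), let $N=N_2(n)$. If $\Theta_N^\kappa$ is nonempty, then \eqref{eq:key} forces $\lambda_{\max}(\Sigma_w)\le1+r_N$. Since $\lambda_{\max}(\Sigma_w)>1$, this fails for all large $n$.
\end{proof}

In~\cite{source}, $\Sigma_w$ is defined as the limit of $\frac1NW_NW_N^\top$. By the first line of the proof, the two definitions agree almost surely.

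\subsection{Convergence speed}
A rate for the set now follows from a rate for $r_N$. For the OLS error we make the same assumption as~\cite{source}.

\begin{assumption}\label{ass:ols}
For the same $\delta$, there is $c_5>0$ such that, for each $N\ge N_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ols}
  \|\ols-\theta_*\|^2\le c_5/N .
\end{equation}
\end{assumption}

\begin{theorem}[{cf.~\cite[Theorem~3]{source}}]\label{thm:rate}
Let Assumptions~\ref{ass:noise}--\ref{ass:ols} hold and let $\kappa\ge0$. For each $N\ge N_0$, with probability at least $1-3\delta$, every $\theta\in\Theta_N^\kappa$ satisfies
\begin{equation}\label{eq:rate}
  \|\theta-\ols\|^2\le\frac{2\kappa+\sqrt{m_4/\delta}}{c_3\sqrt N}+\frac{\kappa^2+c_4c_5}{c_3N}.
\end{equation}
In particular, the squared radius is $\bigO(1/\sqrt N)$.
\end{theorem}
\begin{proof}
The matrices $w_tw_t^\top-I$ are i.i.d.\ and centered, so
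\begin{equation*}
  \E\|S_N(\theta_*)-I\|_F^2=\tfrac1N\E\|w_0w_0^\top-I\|_F^2=\tfrac{m_4-n_x}{N}.
\end{equation*}
By Markov's inequality, $\|S_N(\theta_*)-I\|\le\sqrt{m_4/(\delta N)}$ with probability at least $1-\delta$. This bound, \eqref{eq:pe} and \eqref{eq:ols} hold together with probability at least $1-3\delta$. On that event, Lemma~\ref{lem:key} gives $\|\theta-\ols\|^2\le r_N/c_3$, and inserting the bounds into \eqref{eq:r} gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
The logarithmic dependence on $\delta$ that is available for sub-Gaussian noise is not lost. If $\kappa\ge\bar\kappa(\delta)$, the event in Theorem~\ref{thm:rmt} implies $\|S_N(\theta_*)-I\|\le\epsilon_N^2-1$. Using it in place of Markov's inequality replaces $\sqrt{m_4/\delta}$ in \eqref{eq:rate} by $2\kappa+\kappa^2/\sqrt N$.
\end{remark}

\begin{remark}
The OLS error enters \eqref{eq:r} quadratically, whereas it enters the estimate of the mixed products in~\cite{source} linearly. The squared radius therefore remains $\bigO(1/\sqrt N)$ if \eqref{eq:ols} is weakened to $\|\ols-\theta_*\|^2\le c_5/\sqrt N$.
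\end{remark}

\section{Analytical Evaluation}\label{sec:eval}
The simulations in~\cite{source} suggest that the rate is tight. That paper also asks whether the rate improves if the lower singular value bound of Theorem~\ref{thm:rmt} is added to the definition of the set. Identity \eqref{eq:swap} addresses both points.

\begin{prop}\label{prop:tight}
Let the noise be as in Theorem~\ref{thm:rmt}, let Assumption~\ref{ass:pe} hold, and let $\kappa\ge\bar\kappa(\delta)$. Fix $\delta'\in(\delta,1)$ and put $\kappa'\coloneqq\bar\kappa(\delta')<\kappa$. The following hold for each $N\ge N_0$.
\begin{enumerate}[label=\alph*)]
  \item With probability at least $1-\delta-\delta'$, the set $\Theta_N^\kappa$ contains every $\theta$ with
  \begin{equation*}
    \|\theta-\ols\|^2\le\frac{2(\kappa-\kappa')}{c_4\sqrt N}.
  \end{equation*}
  \item Suppose also that Assumption~\ref{ass:ols} holds and that $2(\kappa-\kappa')(\sqrt N-\kappa)\ge c_4c_5$. With probability at least $1-2\delta-\delta'$, every $\theta\in\R^{n_x\times n_z}$ satisfies
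  \begin{equation*}
    S_N(\theta)\succeq(1-\kappa/\sqrt N)^2I .
  \end{equation*}
\end{enumerate}
\end{prop}
\begin{proof}
We work on the intersection of \eqref{eq:pe} with the event of Theorem~\ref{thm:rmt} for $\delta'$. For $\theta$ as in a), identity \eqref{eq:swap} gives
\begin{align*}
  S_N(\theta)&\preceq S_N(\theta_*)+Q_N(\theta)\\
  &\preceq\Big(\big(1+\tfrac{\kappa'}{\sqrt N}\big)^2+\tfrac{2(\kappa-\kappa')}{\sqrt N}\Big)I\preceq\epsilon_N^2I .
\end{align*}
For b), we also intersect with \eqref{eq:ols}. Since $\sqrt N>\kappa>\kappa'$, identity \eqref{eq:swap} gives, for every $\theta$,
\begin{align*}
  S_N(\theta)&\succeq S_N(\theta_*)-Q_N(\theta_*)\\
  &\succeq\tfrac1N\big((\sqrt N-\kappa')^2-c_4c_5\big)I .
\end{align*}
The claim follows because
\begin{equation*}
  (\sqrt N-\kappa')^2-(\sqrt N-\kappa)^2\ge2(\kappa-\kappa')(\sqrt N-\kappa),
\end{equation*}
and the right side is at least $c_4c_5$.
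\end{proof}

Thus, for small $\delta$ and $\delta'$, the radius of $\Theta_N^\kappa$ has the exact order $N^{-1/4}$ with high probability. Moreover, on the event in b), the additional lower bound excludes no parameter at all.

\section{Conclusion}
We obtained the convergence theorem and the rate of~\cite{source} by comparing the residual covariance of a candidate parameter with that of the true one. Under the excitation and OLS assumptions of that work, both follow from inequality \eqref{eq:key}, with moment conditions in place of sub-Gaussianity. For isotropic sub-Gaussian noise, the same comparison shows that the rate is attained. It would be interesting to know whether a different noise constraint can give a faster rate while still detecting an underestimated covariance.

\appendix
It is asserted in~\cite{source} that $N_1$ is almost surely infinite. Assumption~\ref{ass:pe} does not ensure this. Take $n_x=n_z=1$, standard Gaussian noise, and $z_t=u_t=\xi$ for all $t$, where $\xi\ge1$ is an unbounded random variable independent of the noise. Then $G_N=\xi^2$, so Assumption~\ref{ass:pe} holds with $c_3=1$ and a sufficiently large $c_4$. Also, $\ols-\theta_*=\frac1{N\xi}\sum_{t<N}w_t\to0$ almost surely. Yet for any choice of $c_4$, the event $\xi^2>c_4$ has positive probability, and on it no $N$ satisfies \eqref{eq:pe}.

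The restriction to infinite sequences in Theorem~\ref{thm:conv} is therefore needed for the limits to be defined. Whenever the sequences are almost surely infinite, it has no effect. The next lemma gives sufficient conditions.

\begin{lemma}
Let Assumptions~\ref{ass:noise}\,i) and~\ref{ass:pe} hold.
\begin{enumerate}[label=\alph*)]
  \item The sequence $N_2$ is infinite with probability at least $1-\delta$. If the noise is as in Theorem~\ref{thm:rmt} and $\kappa\ge\bar\kappa(\delta)$, then $N_1$ is infinite with probability at least $1-2\delta$.
  \item Suppose that, almost surely, \eqref{eq:pe} holds for all large $N$. If $\Sigma_w\preceq I$, $\E\|w_0\|^4<\infty$ and $\kappa>0$, then $N_1$ is almost surely infinite.
\end{enumerate}
\end{lemma}
\begin{proof}
Any events $A_N$ satisfy
\begin{equation}\label{eq:fatou}
  \Prob[A_N\text{ infinitely often}]\ge\limsup_{N\to\infty}\Prob[A_N].
\end{equation}
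Together with a union bound, this proves a).

For b), the central limit theorem shows that $\sqrt N(S_N(\theta_*)-\Sigma_w)$ converges in distribution to a centered Gaussian matrix. The limit lies in the open ball of radius $2\kappa$ about zero with positive probability. Whenever $\sqrt N\|S_N(\theta_*)-\Sigma_w\|<2\kappa$, the bound \eqref{eq:noise} holds. By \eqref{eq:fatou}, it therefore holds infinitely often with positive probability. This event is invariant under finite permutations of the i.i.d.\ vectors $w_t$, so it has probability one by the Hewitt--Savage zero--one law. Since \eqref{eq:pe} holds for all large $N$, the claim follows.
\end{proof}

\end{document}
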